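# When Does the Lee–Seung Algorithm Find the Parts?

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the multiplicative algorithm of Lee and Seung can find parts starting from nothing but the mean image and random noise. Our data are noiseless, completely sampled factorial libraries with $P$ limbs in $A$ positions each. The limb positions have disjoint supports and equal total brightness, and an invariant torso is allowed. We start from the mean image together with slightly more than $AP\log(AP)$ noisy copies of it, in the limit of small noise and faint copies. For fixed $A$, with probability tending to one as $P\to\infty$, the algorithm converges to an exact factorization. To any prescribed accuracy, every limb position is a generator, all but a vanishing fraction of the generators are single limb positions, and the torso is a separate term. Exact factorizations of this size are not unique, so the parts are selected by the dynamics. For black-and-white libraries without a torso we also treat starting terms of equal size, in the limit of infinitely many terms. For large $P$ and small noise, generators other than parts then carry at most a fraction $e^{-c\sqrt P}$ of the brightness.

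## 1 Introduction

Lee and Seung [8] reported that a simple multiplicative iteration, started at random, decomposes images into parts. Donoho and Stodden [6] sought the explanation in the uniqueness of non-negative matrix factorization (NMF). They introduced factorial articulation families, gave geometric conditions for uniqueness, and ran the iteration on their Swimmer library. It found the limbs, although traces of the torso remained in several generators.

Uniqueness does not say that an iteration on a non-convex objective will reach the solution. It also fails once the user asks for more terms than there are parts. Two questions remain:

- Does the algorithm reach an exact factorization from a start which has no knowledge of the parts?
- When there are many exact factorizations, does it prefer one made of parts?

We answer both affirmatively for libraries modelled on the Swimmer, from suitable small random perturbations of the mean image. The limb positions must be disjoint and equally bright, and each limb must be a small fraction of the whole figure. The mechanism is a race. Inside each generator, the $P$ limbs behave like nearly independent particles which escape to infinity in finite time. With high probability the first to escape captures the generator before the second arrives.

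Recovery was already known for other algorithms and for informed starts. Arora, Ge, Kannan and Moitra [2] solve separable NMF by a purpose-built method; in our libraries one could simply group proportional pixel columns. Our subject is the algorithm of [8] itself. The closest work is that of Awasthi and Risteski [3], who analyze thresholded versions of these updates, given either the correct supports or a nearly pure seed document for each topic. Li, Liang and Risteski [10] analyze a different alternating scheme from a warm start. Both papers allow overlapping parts and give rates, which we do not. Stationarity results such as [11] do not identify the limit. We know of no earlier proof that the unmodified updates recover articulated parts from an uninformed random start.

We borrow two general ideas. Small components evolve independently and choose their directions before they grow, as in work on neural networks and tensors [13], [7]. A logarithmic surplus of components covers every target, as in [5]. Starting from a rank-one fit plus small entries has also been used in practice, for a related model [14].

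## 2 The Multiplicative Algorithm

Let $X(x,p)\ge0$ be the intensity of pixel $p$ in image $x$. Suppose every image has total brightness $M$, and write $E$ for the average over images. A *state* is a list of *terms*
$$T_k(x,p)=W_k(x)H_k(p),\qquad W_k,H_k\ge 0,\qquad \sum_pH_k(p)=1 .$$
The $H_k$ are the *generators*. Put $Y=\sum_kT_k$ and $R=X/Y$, with $R=0$ where $X=0$. The loss is $D=E\sum_p(X\log R-X+Y)$. One iteration of the algorithm of [8] consists of the two steps
$$W_k(x)\leftarrow W_k(x)\sum_pH_k(p)R(x,p),\qquad H_k(p)\leftarrow H_k(p)\,\frac{E[W_kR(\cdot,p)]}{n_k}. \tag{1}$$
Here $R$ is recomputed between the steps, $n_k$ normalizes $H_k$, and zero terms are left alone. From the first step on, $\sum_kW_k(x)=M$, and hence
$$D=E\sum_pX\log R. \tag{2}$$

We need one general fact, which follows by the standard method of [1].

**Lemma 1.** *Fix $X$ and the number of terms. On states of finite loss, the iteration is a continuous map of the terms. Along every orbit the terms converge, intermediate steps included. There are $C,\theta,D_1>0$ such that an orbit with loss $D\le D_1$ after some iteration converges to an exact factorization and moves by at most $CD^\theta$ from then on.*

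**Proof.** On a sublevel set of $D$, the ratio $R$ is bounded above and away from zero on the support of $X$. Let $\xi_k(x)$ and $\xi'_k(p)$ be the two multipliers in (1), and let $W_k'=W_k\xi_k$. By Cauchy–Schwarz,
$$n_k\ge cE[W_k\xi_k^2]\ge c'(EW'_k)^2. \tag{3}$$
This gives continuity where $W'_k\neq0$. Where $W'_k=0$, continuity holds because the second step preserves the row sums of $T_k$. Put
$$d^2=\sum_kE\big[W_k(\sqrt{\xi_k}-1)^2\big]+\sum_kn_k\sum_pH_k(\sqrt{\xi'_k}-1)^2 .$$
Jensen's inequality, used as in [9], bounds the decrease of $D$ from below by the same expression with $\xi\log\xi-\xi+1$ in place of $(\sqrt\xi-1)^2$. The decrease is therefore at least $d^2$. By (3), the terms move by at most $Cd$ in each step.

Regard $D$ as an analytic function of the $\sqrt{W_k}$ and the unit vectors $\sqrt{H_k}$. Its first partial gradient is a constant multiple of $\sqrt{W_k}(1-\xi_k)$. Its second, taken along the sphere at the intermediate state, is $2n_k\sqrt{H_k}(1-\xi'_k)$. Both are $O(d)$, because $\xi_k$, $n_k$ and $n_k\xi'_k$ are bounded. The two states are $O(d)$ apart, so $|\nabla D|\le Cd$.

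The Łojasiewicz inequality [12] and compactness give, for each level $D_*$, an exponent $\theta\in(0,1)$ such that $(D-D_*)^{1-\theta}\le C|\nabla D|$ whenever $D-D_*$ is small and positive. By concavity, $(D-D_*)^\theta$ then falls by at least $cd$ per iteration. Taking $D_*=\lim D$ shows that $\sum d<\infty$. Taking $D_*=0$ gives the last assertion. QED

## 3 Recovery for Balanced Factorial Articulation Families

**Definition.** A **Balanced Factorial Articulation Family** obeys these rules.

**[R1]** *Complete sampling.* There is one image for each $x\in\{1,\dots,A\}^P$, namely
$$X(x,\cdot)=\psi_0+\sum_{q=1}^P\psi_{q,x_q}.$$

**[R2]** *Disjoint supports.* The torso $\psi_0$ and the limb positions $\psi_j$, $j=(q,a)$, are non-negative. Their supports $I_0$ and $I_j$ partition the pixels. (Pixels that are always dark are discarded.)

**[R3]** *Balance.* Each limb position has total brightness $1$. The torso has any total brightness $\tau\ge0$.

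Thus $M=P+\tau$. Write $N=AP$, $F_{q,a}=\{x:x_q=a\}$, and $m=EX$ for the mean image.

With about $N\log N$ terms, the objective does not single out the parts. For even $P$, grouping the limbs in pairs gives an exact factorization with at most $A^2P/2+1$ terms, none of them a single limb. By Lemma 1, orbits starting near that factorization converge to exact factorizations near it.

Let $g_1,\dots,g_r$ be independent standard Gaussian images. We start from
$$W_0\equiv M,\quad H_0=m/M;\qquad W_k\equiv\alpha,\quad H_k\propto\big|m+\varepsilon\sqrt m\,g_k\big|\quad(1\le k\le r). \tag{4}$$

**Theorem 1.** *For each $A\ge2$ there are $c>0$ and $M_0$ with the following property. Given a family obeying* **[R1]–[R3]** *with $M\ge M_0$, one can assign to a Gaussian image either a label $(q,a)$ or no label. The $N$ labels are equally likely, and the probability of no label is at most $M^{-c}$.*

*Suppose every label occurs among $g_1,\dots,g_r$, and $b$ of these images are unlabelled. Let $\eta>0$. For all sufficiently small $\varepsilon>0$, and then all sufficiently small $\alpha>0$, the iteration (1) started from (4) converges to an exact factorization in which:*

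1. *if $g_k$ has label $j$, then $T_k\ne0$ and $\|H_k-\psi_j\|_1<\eta$;*
2. *if $\tau>0$, then $\|T_0(x,\cdot)-\psi_0\|_1<\eta$ for every $x$;*
3. *the unlabelled terms and $T_0$ together carry at most a fraction $(b+1)/N$ of the brightness of the limbs.*

The thresholds for $\varepsilon$ and $\alpha$ may depend on the family, on $\eta$ and on the $g_k$.

**Corollary.** *Fix $A\ge 2$ and $\eta'>0$, and let $r=\lceil(1+\eta')N\log N\rceil$. As $P\to\infty$, with any torso, the conclusion of Theorem 1 holds with $b=o(N)$ with probability tending to one. If instead $A,P,r$ are fixed and $\tau\to\infty$, it holds with $b=0$ with probability at least $1-Ne^{-r/N}-o(1)$.*

Indeed, some label is missed with probability at most $N\exp(-r(1-M^{-c})/N)$, and $b$ has mean at most $rM^{-c}$.

Our second result needs neither a distinguished term nor faint ones. It allows so many terms that the algorithm could store every image separately.

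**Theorem 2.** *For each $A\ge2$ there are $c>0$ and $P_0$ with the following property. Take a family obeying* **[R1]–[R3]** *with $\tau=0$ and $P\ge P_0$, in which all $\psi_j$ are uniform on equally many pixels. Start from (4) with term $0$ omitted, $\alpha=M/r$, and a sufficiently small fixed $\varepsilon>0$.*

*After $t$ iterations, let $D_{t,r}$ be the loss. Let $B_{t,r}$ be the fraction of the brightness of $Y$ carried by generators at $\ell^1$ distance more than $\sqrt\varepsilon$ from every $\psi_j$. Then almost surely*
$$\lim_{t\to\infty}\lim_{r\to\infty}D_{t,r}=0,\qquad \limsup_{t\to\infty}\limsup_{r\to\infty}B_{t,r}\le e^{-c\sqrt P}.$$

## 4 Mechanical Interpretation of a Single Term

In Sections 4, 5 and 7, constants depend only on $A$, $M$ is large, and $o(\cdot)$ refers to $M\to\infty$ unless stated otherwise. We take $\varepsilon$ small given the family, and assume that
$$K:=\max_p|g(p)|/\sqrt{m(p)}\le\varepsilon^{-1/4}.$$
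This holds for any fixed $g$ once $\varepsilon$ is small.

While the noisy terms are faint, $R$ is close to $R_*=X/m$. This matrix equals $A$ on each $F_j\times I_j$, equals $1$ on the torso, and vanishes elsewhere.

**Definition.** *The* **free iteration** *is (1) for a single term, with $R$ held equal to $R_*$.*

It rescales the generator by one factor on each $I_j$. Leave the generator unnormalized, starting from $m+\varepsilon\sqrt m\,g$, so that its torso mass keeps a constant value $\tau'=\tau(1+O(K\varepsilon))$. Let $h_t(j)$ be $A$ times its mass on $I_j$ at time $t$. Then $h_0(j)=1+\varepsilon G_j$, where the $G_j$ are independent $\mathcal N(0,A)$ variables.

Let $V_t$ be the coefficient function, with $V_0\equiv1$. Let $w_t$ be the probability measure on images proportional to $V_t$, and put $\omega_t(j)=Aw_t(F_j)$. The iteration reads
$$S_t(x)=\tau'+\sum_qh_t(q,x_q),\quad Z_t=ES_t,\quad V_{t+1}=V_tS_t/Z_t,\quad h_{t+1}=h_t\,\omega_{t+1}.$$
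Here $Z_t$ is the total mass of the generator. This is an iteration of Baum–Eagon type [4]. For $\varphi_t=EV_{t+1}/EV_t$, two uses of Cauchy–Schwarz give
$$\varphi_t\le Z_{t+1}/Z_t\le\varphi_{t+1}\le A \tag{5}$$
from any positive state. From our start, $\varphi_0=1$.

Changing one coordinate of $x$ in the product defining $V_t$ gives
$$\frac{\omega_t(q,a)}{\omega_t(q,a')}=\int\prod_{i<t}\Big(1+\frac{h_i(q,a)-h_i(q,a')}{S_i(x)}\Big)\,w_t(dx\mid F_{q,a'}). \tag{6}$$
By induction, the positions of each limb keep their initial order, in both $h_t$ and $\omega_t$.

Let $\pi$ be the orthogonal projection of $\mathbf R^A$ onto the vectors of sum zero, and let $f(u)=\pi(e^u)$, the exponential taken coordinatewise. For a list of $P$ vectors write $\|u\|=\max_q|u(q)|$. Put
$$\delta=M^{-1/2},\qquad z_t=Z_t/M,\qquad u_t=\log h_t,\qquad y_t=\delta\sum_{i<t}f(u_i)/z_i,$$
with $f$ applied limb by limb. Define $e_t$ by $\log\omega_t=\delta(y_t+e_t)$. Then
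$$y_{t+1}=y_t+\delta f(u_t)/z_t,\qquad u_{t+1}=u_t+\delta y_{t+1}+\delta e_{t+1}. \tag{7}$$

**Lemma 2.** *Let $b_i=\max_j|h_i(j)-1|$ and $B_t=\delta\sum_{i<t}b_i$. Suppose that $B_t\le M^{0.01}$, and that $b_i\le M^{0.01}$ and $\min_xS_i(x)\ge M/10$ for all $i<t$. Then*
$$\|e_t\|\le\min\Big\{M^{-0.1},\ CB_t\big(B_t+\max_{i<t}b_i\big)\Big\}.$$

**Proof.** The logarithm of the product in (6) is $\delta(y_t(q,a)-y_t(q,a'))+Q(x)$, where
$$|Q(x)|\le CM^{-2}\sum_{i<t}b_i\big(|S_i(x)-Z_i|+b_i\big).$$
Since $|S_i-Z_i|\le2Mb_i$, we have $|Q|\le C\delta B_t\max b_i=o(1)$.

The measure in (6) has density at most $A\exp(20\sum b_i)\le A\exp(20M^{0.51})$ with respect to the uniform measure. By Hoeffding's inequality, the set $\{|S_i-Z_i|>M^{0.8}b_i\}$ has uniform measure at most $2\exp(-M^{0.6}/2)$. Hence the integral of $|Q|$ is also at most $C\delta B_tM^{-0.19}$.

These two bounds control the differences of $\log\omega_t(q,\cdot)$. Since $\omega_t(q,\cdot)$ has mean one and $y_t(q,\cdot)$ has mean zero, passing from differences to values costs a further $O(\delta^2B_t^2)$. QED

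Thus (7) discretizes the equation of motion
$$U''=f(U)/z(s),\qquad U(s)\sim\zeta e^s\quad(s\to-\infty), \tag{8}$$
where limb $q$ has datum $\zeta_q=\pi G_{q,\cdot}$. The limbs interact only through $z$. We now choose a version of $z$ that is independent of the values of the largest data.

Let $\rho=0$ if $P\le\sqrt M$, and $\rho=c_1\sqrt{\log M}$ otherwise. Call limb $q$ an *outlier* if $|\zeta_q|>\rho$, and a *bulk* limb otherwise. On $\{s:\rho e^s\le c_0\}$, solve (8) for all bulk limbs simultaneously, with
$$z(s)=1+\frac1M\sum_{q\ \mathrm{bulk}}\Big(\frac1A\sum_ae^{U_{q,a}(s)}-1\Big).$$
For small $c_0$ this is done by contraction in the equation
$$U(s)=\zeta e^s+\int_{-\infty}^s\sinh(s-s')\,\big[f(U)/z-U\big](s')\,ds',$$
among sum-zero functions with $\|U(s)\|\le2\rho e^s$. Indeed, the bracket is $O(\|U\|^2)$ and has Lipschitz constant $O(\|U\|)$. Extend $z$ as a constant for later $s$. If the bulk is empty, $z\equiv1$.

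A difference of two coordinates of $U$ satisfies $d''=kd$ with $k(s)>0$. So both $U$ and $U'$ are ordered like $\zeta$, and Chebyshev's sum inequality gives $\sum_ae^{U_a}U'_a\ge0$. Consequently $z$ is **nondecreasing**. It is also $C$-Lipschitz and satisfies $1\le z\le\min(2,1+C\rho^2e^{2s})$.

With this $z$ fixed, the same contraction solves (8) for any sum-zero $\zeta$ with $|\zeta|>\rho$. It gives
$$U(s),\ U'(s)=\zeta e^s+O(|\zeta|^2e^{2s})\qquad\text{for }|\zeta|e^s\le c_0. \tag{9}$$
Bulk limbs satisfy the same expansion with error $O(\rho^2e^{2s})$.

**Lemma 3.** *Let $|\zeta|>\rho$, with distinct coordinates of which $\zeta_1$ is the largest. The solution of (8) blows up at a finite time $\hat s(\zeta)$, and:*

(a) *$|\hat s(\zeta)+\log|\zeta||\le C$.*

(b) *Put $\Delta=\hat s(\zeta)-s$. If $\Delta\ge1$ then $|U|+|U'|\le Ce^{-\Delta}$. If $\Delta\le1$ then $e^{U_1}\asymp\Delta^{-2}$ and $|U'|\asymp U_1'\asymp\Delta^{-1}$.*

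(c) *If $\tilde\zeta$ is another such vector, $\eta\ge0$, and $\tilde\zeta_1-\tilde\zeta_a>e^\eta(\zeta_1-\zeta_a)$ for all $a\ne1$, then $\hat s(\tilde\zeta)\le\hat s(\zeta)-\eta$. In particular, $\hat s(e^\eta\zeta)\le\hat s(\zeta)-\eta$.*

**Proof.** Put $v=U_1$. The ordering and the zero sum give $|U|\asymp v$, $|U'|\asymp v'$, and
$$(e^v-1)/(2A)\le v''\le e^v-1 .$$
Multiplying by $v'$ and integrating yields $v'^2\asymp e^v-1-v$. Hence
$$\Delta\asymp\int_v^\infty(e^w-1-w)^{-1/2}\,dw<\infty.$$
Together with (9), this proves (a) and (b).

For (c), the gaps $d_a=U_1-U_a>0$ satisfy
$$d_a''=\frac{1-e^{-d_a}}{z(s)}\exp\Big(\frac1A\sum_{a'\neq 1}d_{a'}\Big).$$
The right side increases with every gap. Because $z$ is nondecreasing, $d(s+\eta)$ is a subsolution. Near $-\infty$, the vector $\tilde d(s)-d(s+\eta)$ and its derivative are positive. Its second derivative is non-negative as long as the vector is positive. So it stays positive, and $\tilde d$ blows up no later than $d(\cdot+\eta)$. The last assertion follows by a limit in $\eta$. QED

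Let $s_*$ be the least blow-up time among the outliers. The next definition uses constants $\kappa\le0.1$ and $\gamma$. We choose $c_1$ and then $\kappa$ in Lemma 4, and $\gamma\ll\kappa$ in Section 5.

**Definition.** *The image $g$ is* **regular** *if each $\zeta_q$ has distinct coordinates, there are between $1$ and $M^{1-\kappa}$ outliers, $\|\zeta\|\ge M^{-\gamma}$, and $\rho e^{s_*}\le c_0$. A regular $g$ has* **label** *$(q,a)$ if the outlier $q$ blows up at $s_*$, no other outlier blows up before $s_*+M^{-\gamma/2}$, and $a$ indexes the largest coordinate of $\zeta_q$.*

**Lemma 4.** *The labels are equally likely, and the probability of no label is at most $M^{-c}$. The probability of more than $M^{1-\kappa}$ outliers is at most $\exp(-M^{0.8})$.*

**Proof.** The construction is symmetric in the limbs and in their positions, which gives the first claim.

Suppose $P>\sqrt M$. Except with probability $\exp(-M^{1/4})$, we have $\|\zeta\|\ge\frac12\sqrt{\log M}$. For small $c_1$, Lemma 3(a) then gives $\rho e^{s_*}\le c_0$. Choose $\kappa$ so that a limb is an outlier with probability at most $M^{-2\kappa}$, and apply Chernoff's bound. If $P\le\sqrt M$ these conditions are automatic. In both cases $\|\zeta\|<M^{-\gamma}$ has probability $O(M^{-\gamma})$.

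It remains to exclude close finishes. Put $\eta=M^{-\gamma/2}$. Condition on the set of bulk limbs and their data. This fixes $z$ and leaves the outliers independent. For an outlier $q$, condition also on the other outliers and on the direction of $\zeta_q$.

By Lemma 3(c), there is $\varrho\ge\rho$ such that $q$ is strictly first when $|\zeta_q|>\varrho$, and is first with margin less than $\eta$ only when $\varrho\le|\zeta_q|\le e^\eta\varrho$. The radius has a scaled chi distribution, whose hazard rate at $v$ is at most $C(1+v)$. Hence
$$\Pr\{q\text{ is first with margin}<\eta,\ |\zeta_q|\le\log M\}\le C\eta\log^2M\cdot\Pr\{q\text{ is strictly first}\}.$$
Sum over $q$, and note that $\Pr\{\|\zeta\|>\log M\}\le 1/M$. QED

## 5 One Limb Wins

Define $\lambda>1$ by $\lambda+\lambda^{-1}=2+\delta^2$, and put $t_\varepsilon=\lfloor\log(1/\varepsilon)/\log\lambda\rfloor$. In this section $H_t$ is the normalized generator of the free iteration at time $t$.

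**Lemma 5.** (a) *For any fixed $g$ and integer $i$, all entries of $V_t$ and $H_t$ at $t=t_\varepsilon+i$ are bounded above and away from zero as $\varepsilon\to0$.*

(b) *If $g$ has label $j$, then $H_t(I_j)\to1$ and $w_t(F_j)\to1$, and eventually $w_t(F_{j'})\le0.6$ for all $j'\ne j$. For fixed $g$, this holds uniformly in small $\varepsilon$ as $t-t_\varepsilon\to\infty$.*

**Proof.** *Step 1: linear growth.* The linearization of (7) at zero replaces $f(u)/z$ by $\pi u$ and drops $e$. Its $t$-th power has norm at most $C\lambda^t$, since $y$ has sum zero. It takes $(\varepsilon G,0)$ to
$$a_t(\zeta,\lambda^{-1/2}\zeta)+O(K\varepsilon),\qquad a_t=\varepsilon\lambda^{t+1}/(1+\lambda).$$
Put $\sigma_t=a_t(1+\|\zeta\|)$. Suppose that $\sigma_t\le c_2$, and inductively that $\|u_i\|\le C_1(\sigma_i+K\varepsilon)$ for $i<t$. By Lemma 2, step $i$ departs from the linear step by at most $C\delta\big(\sigma_i^2+K^2\varepsilon^2(1+\delta i)^2\big)$.

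Summing with weights $\lambda^{t-i}$, the total departure is at most $C\sigma_t^2+CK^2\varepsilon^2\lambda^t$. For small $c_2$ and $\varepsilon$ this is at most $\sigma_t$, which closes the induction. Thus
$$\big\|(u_t,y_t)-a_t(\zeta,\lambda^{-1/2}\zeta)\big\|\le C(\sigma_t^2+\sqrt\varepsilon)\qquad\text{while }\sigma_t\le c_2. \tag{10}$$
In this range $|\log V_t|\le CB_t/\delta\le C/\delta$. For fixed $g$, the range ends within a bounded number of steps of $t_\varepsilon$. The iteration is continuous and preserves positivity, so (a) follows.

*Step 2: following the equation.* Assume only that $g$ is regular. By Lemma 3(a), $\|\zeta\|e^{s_*}\asymp1$. Let $t_0$ be the first time with $a_t\ge e^{s_*}M^{-\kappa/2}$, and put $s_t=\log a_{t_0}+\delta(t-t_0)$. Let $t_1$ be the first time with $s_t\ge s_*-M^{-\gamma}$. For $t_0\le t\le t_1$ put
$$\ell_t=\min(1,s_*-s_t),\qquad \mathcal E_t=\|u_t-U(s_t)\|+\ell_t\|y_t-U'(s_t)\|.$$
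By (9) and (10), $\mathcal E_{t_0}\le CM^{2\gamma-\kappa}$.

Suppose that $\mathcal E\le1/\log M$ up to time $t$. Bulk entries of $h$ are then at least $1/2$, so $S\ge M/10$. Lemma 3(b) gives $b_t\le CM^{2\gamma}$ and $B_{t+1}\le CM^\gamma$. So Lemma 2 applies for small $\gamma$. Counting the bulk and the outliers separately,
$$|z_t-z(s_t)|\le C\|u_t-U(s_t)\|+CM^{2\gamma-\kappa}.$$
Put $J_t=1/\log M+e^{s_t-s_*}/\ell_t^2$. By Lemma 3(b), on the segment from $U(s_t)$ to $u_t$ the map $f$ has size at most $CJ_t$ and Lipschitz constant at most $1+CJ_t$. Also $U''$ has Lipschitz constant $O(M^{3\gamma})$ in $s$. Comparing (7) with Taylor's formula for $U$ gives
$$\mathcal E_{t+1}\le\Big(1+\delta\Big[1+\frac C{\log M}+\frac{Ce^{s_t-s_*}}{\ell_t}\Big]\Big)\mathcal E_t+\delta M^{C\gamma-\kappa}.$$
The product of these growth factors is at most $CM^{\kappa/2+C\gamma}$. For small $\gamma$ we get $\mathcal E_t\le M^{C\gamma-\kappa/2}\le M^{-\kappa/4}$ up to time $t_1$, which closes the induction.

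Now let $g$ have label $j$, say $j=(q_*,1)$. Lemma 3(b) gives $h_{t_1}(j)\ge1$ and
$$y_{t_1}(j)\ge cM^\gamma;\qquad |y_{t_1}(q)|\le CM^{\gamma/2},\quad h_{t_1}(q,a)\le CM^\gamma\quad(q\ne q_*). \tag{11}$$

*Step 3: the leader pulls away.* Before time $t_1$ we have $M/10\le S_i\le AZ_i\le CM$. The differences $h_i(q,a)-h_i(q,a')$ never change sign. Hence, uniformly in $x$,
$$\sum_{i<t_1}\frac{|h_i(q,a)-h_i(q,a')|}{S_i(x)}\asymp\delta\,|y_{t_1}(q,a)-y_{t_1}(q,a')|. \tag{12}$$
When $(q,a)=j$, every factor in (6) is at least one. So (11) and (12) give $\omega_t(j)\ge1+\nu$ for **all** $t\ge t_1$, where $\nu=c\delta M^\gamma$. At $t_2=t_1+\lceil4\nu^{-1}\log M\rceil$ we therefore have $h_{t_2}(j)\ge M^3$.

Consider the other limbs during $[t_1,t_2]$. As long as their entries stay within a factor $2$ of their values at $t_1$, we still have $S\ge M/10$. Extending the sum (12) then adds at most $C(t_2-t_1)M^{\gamma-1}\le C\delta\log M$. So changing a coordinate $q\ne q_*$ changes $V_t(x)$ by a factor $1+O(\delta M^{\gamma/2})$, and
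$$|\omega_t(q,a)-1|\le C\delta M^{\gamma/2}\qquad(q\ne q_*). \tag{13}$$
The total change in $\log h(q,a)$ is $O(M^{-\gamma/2}\log M)$. The factor $2$ is therefore never reached.

*Step 4: capture.* For $t\ge t_2$ put
$$\chi_t(a)=\frac{h_t(q_*,a)}{h_t(j)}\le1,\qquad \theta_t=\frac{\tau'+\sum_{q\ne q_*}\max_ah_t(q,a)}{h_t(j)} .$$
Then $\theta_{t_2}\le CM^{-2}$, and
$$V_t(x)\propto V_{t_2}(x)\prod_{t_2\le i<t}\big(\chi_i(x_{q_*})+\vartheta_i(x)\big),\qquad0\le\vartheta_i(x)\le\theta_i. \tag{14}$$
While $\sum\theta_i\le\delta$, the product is within $2\delta$ of a function of $x_{q_*}$ alone, which equals one on $F_j$. Since $w_{t_2}(F_j)\ge1/A$, the bound (13) persists with a larger constant. It follows that $\theta_t\le(1-\nu/2)\theta_{t-1}$. Hence $\sum\theta_i\le CM^{-2}/\nu\le\delta$ for all time, and $\theta_t\to0$ geometrically.

Finally, each $\chi_t(a)$ with $a\ne1$ is nonincreasing and less than one. By (14), $w_t(F_j)\to1$. Then $\omega_t(q_*,a)\to0$, so $\chi_t(a)\to0$ and $H_t(I_j)\to1$. The bound $0.6$ follows from (13).

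For uniformity, let the largest coordinate of $\zeta_{q_*}$ exceed the others by at least $\Gamma(1+\|\zeta\|)$, where $0<\Gamma\le1$. Apply (10) when $\sigma_t$ is a small constant multiple of $\Gamma$. For small $\varepsilon$ we get, from that time on,
$$\chi_t(a)\le1-c\Gamma^2\qquad(a\ne1). \tag{15}$$
For fixed $g$, both that time and $t_2$ differ from $t_\varepsilon$ by a bounded amount. All the rates above are therefore uniform in $\varepsilon$. QED

## 6 Proof of Theorem 1

The labels are those of Lemma 4. Fix the family and $g_1,\dots,g_r$, with every label occurring. Constants in this section may depend on these, but not on $\varepsilon$ or $\alpha$.

**Definition.** *A state of finite loss is* **resolved** *if:*

- *each term with label $j$ has $H_k=\psi_j$, and its coefficient $W_k$ is positive exactly on $F_j$;*
- *all terms except $T_0$ vanish on the torso;*
- *on each $I_j$, including $I_0$, every row of every term is a multiple of $\psi_j$.*

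**Lemma 6.** *The orbit of a resolved state converges to an exact factorization. The labelled terms keep their generators and have nonzero limits. If $\tau>0$, then $T_0(x,\cdot)\to\psi_0$ for every $x$.*

**Proof.** In a resolved state $R(x,\cdot)$ is constant on each $I_j$, so the iteration preserves the definition. Write $R_t(x,j)$ for this constant at the start of iteration $t$. A term with label $j$ has $W_k(x)$ multiplied by $R_t(x,j)$, and $W_k\le M$. Hence the partial products of $R_t(x,j)$ are bounded above for all $x\in F_j$. By Lemma 1 the orbit converges, so the limit of $R$ is at most one on the limbs.

Suppose $\tau>0$. Only $T_0$ meets the torso, so $W_0\ge\tau$ after the first step. Thus $W_0$ has a positive limit, its multipliers tend to one, and $n_0/EW_0\to1$. The limiting multiplier of $H_0$ on a limb position $j$ is then at most $E[W_01_{F_j}]/EW_0<1$. So $H_0(I_0)\to1$ geometrically. The multiplier of $W_0(x)$ is at least $H_0(I_0)R_t(x,0)$. The partial products of $R_t(x,0)$ are therefore bounded above as well.

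In all cases, the sums $\sum_{i=1}^t\log R_i(x,p)$ are bounded above on the support of $X$. By (2),
$$0\le\sum_{i=1}^tD_i=E\sum_pX(x,p)\sum_{i=1}^t\log R_i(x,p).$$
It follows that $D_i\to0$, and that each inner sum is also bounded below. So the labelled terms have nonzero limits. The claim about $T_0$ follows from exactness and $H_0(I_0)\to1$. QED

**Lemma 7.** *There is a compact set of resolved states such that the orbit of (4) enters any given neighborhood of it, for all sufficiently small $\varepsilon$ and then all sufficiently small $\alpha$.*

**Proof.** For a term with label $j$, let $w$ be the probability measure proportional to $W_k$. Put $\beta=1-H_k(I_j)$ and $\beta'=1-w(F_j)$.

Let $t'=t_\varepsilon+i$ with $i$ large and fixed. For fixed $\varepsilon$, as $\alpha\to0$, the first $t'$ iterates of each $(W_k/\alpha,H_k)$ tend to the free iterates, and $T_0$ tends to $m$. By Lemma 5, at time $t'$ we may therefore assume that $W_k\asymp\alpha$ for $k\ge1$. We may also assume that labelled terms have $w(F_{j'})\le0.65$ for $j'\ne j$, and $\beta,\beta'\le\beta_0$ for a small absolute constant $\beta_0$.

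Put $\mu_t=\alpha A^{t-t'}$, and continue to the last $t$ with $\mu_t\le\mu_*$, where $\mu_*$ is a small constant chosen after $i$. The $\mu_t$ sum to at most $2\mu_*$. Four estimates hold by induction.

*The background.* If the faint terms are $O(\mu_t)$ and $T_0\ge m/2$, the two steps of (1) give $W_0=M+O(\mu_t)$ and $H_0=m/M+O(\mu_t)$. So $R=R_*(1+O(\mu_t))$. Each faint coefficient grows by a factor of at most $A(1+O(\mu_t))$, and thus stays $O(\mu_t)$.

*The labelled terms.* The multiplier of $W_k$ is $A(1+O(\beta+\mu_t))$ on $F_j$, and at most $A\beta(1+O(\mu_t))$ elsewhere. Up to a common factor, the multiplier of $H_k$ is $(1-\beta')(1+O(\mu_t))$ on $I_j$. Elsewhere it is at most $0.7(1+O(\mu_t))$, as long as every $w(F_{j'})\le0.7$.

So $\beta$ and $\beta'$ shrink by a factor $0.8$ per iteration. The total movement of $w$ is $O(\beta_0)+O(\mu_*)$, the first constant being absolute, and this preserves the bound $0.7$. It also follows that $W_k\asymp\mu_t$ on $F_j$.

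*The torso.* By (5), a free iteration does not increase the torso brightness $EW_k\cdot H_k(I_0)$ of a term. A true iteration multiplies it by at most $1+O(\mu_t)$. It therefore stays $O(\alpha)$ for every $k\ge1$, labelled or not.

*The pixels within a part.* Let $\Omega$ be the largest oscillation of any $\log(H_k/H_0)$ on any $I_j$. At time $t'$, $\Omega=O(\varepsilon)$ for small $\alpha$. Put $Q=Y/H_0=W_0+\sum_{k\ge1}W_kH_k/H_0$. Then $\log Q(x,\cdot)$ oscillates by $O(\mu_t\Omega)$ on $I_j$. On that set, the updated $H_k$ is proportional to
$$\frac{H_k(p)}{H_0(p)}\,\psi_j(p)\,E\Big[\frac{W_k1_{F_j}}{Q(\cdot,p)}\Big],$$
where $F_0$ is the set of all images. So $\Omega$ grows by at most $1+O(\mu_t)$ per iteration and stays $O(\varepsilon)$. The same formula shows that each $\log(H_k/\psi_j)$ oscillates by $O(\varepsilon)$ on $I_j$.

As $\alpha\to0$, the number of iterations after $t'$ tends to infinity, so the final $\beta$ and $\beta'$ tend to zero. The final states are bounded, with $T_0\ge m/2$ and with $W_k\ge c$ on $F_j$ for each term with label $j$. Resolved states obeying these bounds form the required compact set. QED

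Take a resolved state. By Lemma 6, some iterate has arbitrarily small loss and is arbitrarily near the limit described there. By continuity, the same holds for all starts in a neighborhood of that state. By Lemma 1, their orbits converge to exact factorizations satisfying conclusions 1 and 2. By Lemma 7, the orbit of (4) enters the union of these neighborhoods.

For conclusion 3, take a nonzero term of an exact factorization whose generator meets $s\ge1$ limb positions. Its coefficient is supported on images showing all of them, which are at most a fraction $A^{-s}$ of the library. Since the term is at most $X$, its average brightness on the limbs is at most $sA^{-s}\le1/A$. The limbs have total brightness $P$, so the term carries at most a fraction $1/N$. QED

## 7 Proof of Theorem 2

Here $M=P$. Permutations of the limbs, of the positions of a limb, and of the pixels in a position preserve the law of $g$. They act transitively on the support of $X$.

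We claim that at any fixed step, as $r\to\infty$, the terms equal a common multiple of their free iterates, with uniformly vanishing relative error. If this holds at one step, the strong law and the symmetry show that $Y$ tends to a positive constant on the support of $X$. Then $R$ tends to a multiple of $R_*$, which gives the claim at the next step.

The brightness of a term is thus asymptotically proportional to $\Lambda_t(g)=A^{-t}EV_t$. By (5), $\Lambda_t$ decreases to a limit $\Lambda\le1$. Write $\mathbf E$ for expectation over $g$. The fraction of $Y$ lying on the support of $X$ tends to $\mathbf E\Lambda_{t+1}/\mathbf E\Lambda_t$, so
$$\lim_{r\to\infty}D_{t,r}=-M\log(\mathbf E\Lambda_{t+1}/\mathbf E\Lambda_t).$$
By Lemma 5, a labelled $g$ with $K\le\varepsilon^{-1/4}$ has a free generator converging to within $3\varepsilon^{3/4}$ of some $\psi_j$. Call all other $g$ *bad*. By dominated convergence, it suffices to prove
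$$\mathbf E\Lambda>0,\qquad \mathbf E[\Lambda;\ \text{bad}]\le e^{-c\sqrt M}\,\mathbf E\Lambda. \tag{16}$$

*Estimates for $\Lambda$.* Put $L=\log A/\log\lambda\asymp\sqrt M$, and assume $K\le\varepsilon^{-1/4}$. By (5), $1\le EV_t\le Z_t/Z_0$. Evaluating $\Lambda_t$ at the end of Step 1 of Lemma 5 gives
$$\Lambda\le\big(C\varepsilon(1+\|\zeta\|)\big)^L. \tag{17}$$
For regular $g$, Step 2 gives $Z_{t_1}\le CM$ and $t_1\log\lambda=s_*+\log(2/\varepsilon)+o(1)$. Hence
$$\Lambda\le\Lambda_{t_1}=(\varepsilon/2)^Le^{-Ls_*+o(L)}. \tag{18}$$

Suppose also that $g$ has label $j$, with coordinate gap $\Gamma=M^{-1/7}$ as in (15). We claim that then $\Lambda=\Lambda_{t_1}e^{-o(L)}$. First, $t_2-t_1=o(L)$, and (15) holds from a time before $t_0$. By (14),
$$1-w_t(F_j)\le A(1-cM^{-2/7})^{t-t_2}.$$
After $O(M^{2/7})$ further steps, each $\chi_t(a)$ with $a\ne1$ at least halves at every step. Also $\sum\theta_t\le\delta$. Since $\varphi_t/A\ge\max\{1/A,\ w_t(F_j)H_t(I_j)\}$, we get $\sum_{t\ge t_1}\log(A/\varphi_t)=o(L)$, as claimed.

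*A lower bound.* Condition on the bulk and its data, with between $1$ and $M^{1-\kappa}$ outliers. For fixed constants $0<c_3\le1$ and $C_3\ge2$, let
$$\mathcal J=\mathbf E\big[e^{-L\hat s(\zeta_q)};\ c_3M^{1/4}\le|\zeta_q|\le C_3M^{1/4}\ \big|\ \text{bulk}\big]$$
for one outlier $q$. In this integral, raise the largest coordinate of $\zeta_q$ by $M^{1/8}$ and apply $\pi$. This piecewise translation is injective, increases the norm, and changes the density by a factor $e^{o(L)}$. By Lemma 3(c) it does not increase $\hat s$. It also produces the gap $\Gamma=M^{-1/7}$.

With conditional probability at least $1/2$, all other outliers have norm at most $\log M$, and then $q$ supplies a label. Consequently
$$\mathbf E[\Lambda\mid\text{bulk}]\ge(\varepsilon/2)^Le^{-o(L)}\mathcal J. \tag{19}$$
Taking $c_3=1$, $C_3=2$ and using Lemma 3(a) gives $\mathbf E\Lambda\ge(c\varepsilon M^{1/4})^L$.

*The bad images.* The event $K>\varepsilon^{-1/4}$ has probability smaller than any power of $\varepsilon$, so it is negligible. By (17), Gaussian tails and Lemma 4, each of the following contributes at most $e^{-L}\mathbf E\Lambda$:

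- $\|\zeta\|$ lies outside $[c_4M^{1/4},C_3M^{1/4}]$, for a small $c_4$ and a large $C_3$;
- $\|\zeta\|$ lies in that interval, but there are more than $M^{1-\kappa}$ outliers.

Almost every remaining $g$ is regular. It is bad only if a second outlier blows up within $M^{-\gamma/2}$ of the first. By Lemma 3(a), both then have norm at least $c_3M^{1/4}$, for a suitable $c_3$. Given the bulk, the second outlier is that large with probability at most $e^{-cL}$, independently of the first. By (18), the conditional contribution of these images is at most
$$M^2e^{-cL}(\varepsilon/2)^Le^{o(L)}\mathcal J.$$
Comparing with (19) and averaging over the bulk proves (16). QED

## 8 Scope of the Results

The theorems are asymptotic. The original Swimmer has $M=6$ in our units, and our constants do not reach it. The thresholds for $\varepsilon$ and $\alpha$ in Theorem 1 come from compactness, so we claim no bound on running time. Overlapping or unequal parts, noisy or incomplete libraries, and recovery with exactly $AP$ terms are not covered.
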